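# THE BEST CONSTANT IN KERNEL TRICK COMPRESSIVE SENSING: EXACT ASYMPTOTIC LIMITS FOR DOT-PRODUCT KERNELS ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel trick compressive sensing recovers a signal whose feature vector lies at a small distance $\gamma$ from a known $d$-dimensional subspace. Its guarantee, a squared feature-space error of order $\gamma^2$ from about $2d$ measurements, was proved for measurement vectors that are Gaussian in feature space. We find the best constant in this guarantee when the $n$ measurements are ordinary Gaussian inner products with the signal. We treat unit-norm signals and every dot-product kernel with nonnegative coefficients, in the worst case over the subspace and the ambient dimension, as $d\to\infty$. We obtain exact formulas when $n$ is proportional to $d$, and when $n=d^\delta$ with $0<\delta<1$ and $1/\delta$ not an integer. For polynomial and Gaussian kernels, the constant is $2$ at $n=2d$ and diverges for $n\le d$. For the Laplace kernel it is about $1.12$ at $n=2d$, and it stays finite at $n=d^\delta$ for every $\delta>0$. The lower bounds hold for all decoders. The matching decoder uses exhaustive search and is not efficient.

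***Index Terms***—Compressive sensing, Kernel methods, Instance optimality, Lower bounds.

## 1. INTRODUCTION

A kernel turns a linear signal model into a nonlinear one. We send the signal $y$ to a feature vector $\Phi(y)$ and ask that this vector be close to a $d$-dimensional subspace $V$, found for example by kernel PCA [2]. The residual $\gamma=\operatorname{dist}(\Phi(y),V)$ measures how well the model fits.

Qi and Hughes [1] used this model for compressive sensing. They observed that for a kernel $f(\langle x,y\rangle)$, each linear measurement of $y$ gives a linear measurement of $\Phi(y)$, and they applied least squares on $V$. Their argument bounds the squared feature-space error by about $\big(1+(1-\sqrt{d/n})^{-2}\big)\gamma^2$, which is $12.7\gamma^2$ at $n=2d$. It assumes that the measurement vectors are Gaussian in feature space, and they left the actual measurements for future work.

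How small can the factor in front of $\gamma^2$ be with the actual measurements, and does it require $n>d$? The answer depends on the roughness of the kernel. For a smooth kernel and $n>d$, the best factor is asymptotically $n/(n-d)$, which is also what least squares attains with the idealized measurements. No kernel in our class does worse. For a rough kernel the factor is strictly smaller, and an arbitrarily small power of $d$ measurements keeps it bounded. Thus the guarantee of [1] holds for actual measurements, although we prove it for a different decoder.

Guarantees of this form are called instance optimal in probability [3], and Keriven and Gribonval [4] give general sufficient conditions for them. Sharp results for the linear model appear in work on sketched least squares [5, 6]. For features of degree $j$, the count $d^{1/j}$ occurs in the identifiability results of Ongie et al. [7]. It also occurs in the covering theorem of Diakonikolas and Kane [8], which assumes a sufficiently small residual. An exact constant requires control even when $V$ captures only a small fraction of the features of a given degree. To our knowledge, the constant was not known for any nonlinear kernel.

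Our decoder combines Welch's inequality [9] with tensor powers, in the spirit of Barvinok [10], and with the nearest-neighbor argument of Indyk and Naor [11]. It finishes with ridge regression, whose asymptotic optimality on spheres is known [12]. Expanding a dot-product kernel around a center is familiar from spherical spin glasses [13]. Thresholds indexed by polynomial degree also occur in kernel regression [14].

Section 2 builds the decoder. Section 3 defines the limiting constants and evaluates them for standard kernels. Section 4 proves that they are optimal.

## 2. SIGNAL RECOVERY FROM LINEAR MEASUREMENTS USING ANCHORS

Fix a nonconstant $f(t)=\sum_{m\ge0}f_mt^m$ with $f_m\ge0$ and $f(1)=1$. On the unit ball of $\mathbb R^p$, the kernel $f(\langle x,y\rangle)$ has the feature map
$$\Phi(y)=\bigoplus_m\sqrt{f_m}\,y^{\otimes m}\in\mathcal F=\bigoplus_m(\mathbb R^p)^{\otimes m}.$$
Let $A$ be an $n\times p$ standard Gaussian matrix. A decoder, which may be randomized, receives $V$, $A$ and $Ay$ and returns $\Psi\in\mathcal F$. It is not told $\gamma$.

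Define $C_f(n,d)$ as the infimum of the numbers $C$ with the following property. For every $p$ and every $V\subset\mathcal F$ with $\dim V\le d$, some decoder satisfies
$$\Pr\big(\|\Phi(y)-\Psi\|^2\le C\operatorname{dist}(\Phi(y),V)^2\big)\ge0.9\quad\text{for every unit vector }y.$$
The infimum of the empty set is $\infty$.

The kernel enters through the functions
$$T_j(s)=\sum_mf_m\Pr(\mathrm{Bin}(m,s)\ge j),\qquad 0\le s\le1 .$$
The function $T_1(s)=1-f(1-s)$ is increasing and concave, with $T_1(0)=0$. For $s>0$ we write $\Delta(s)=T_1(s)-T_2(s)=sT_1'(s)$. Up to constants depending only on $j$,
$$T_j(s)\asymp\sum_{m\ge j}f_m\min(1,ms)^j. \tag{1}$$
The upper estimate is a union bound. For the lower one, reduce $s$ to $\min(s,1/m)$ and keep only the probability of exactly $j$ successes.

Now fix a unit vector $x$ and write
$$y=ax+\sqrt s\,u,\qquad u\perp x,\quad |u|=1,\quad s=1-a^2.$$
Let $\sigma(x,y)=\sqrt s$ denote the distance from $y$ to the line through $x$. Split each tensor factor as $\mathbb Rx\oplus x^\perp$, and let $P_i$ project $\mathcal F$ onto the terms with exactly $i$ factors in $x^\perp$. Then $\|P_{\ge j}\Phi(y)\|^2=T_j(s)$.

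In each term of $P_{\ge j}\mathcal F$, move the first $j$ factors from $x^\perp$ to the front. This identifies $P_{\ge j}\mathcal F$ isometrically with $(x^\perp)^{\otimes j}\otimes\mathcal H$ for a Hilbert space $\mathcal H$, and $P_{\ge j}\Phi(y)$ takes the form $u^{\otimes j}\otimes\xi$. Let $\Pi$ be the projection onto $P_{\ge j}V$, and set
$$w_x(u)=\sup_{\|\xi\|=1}\|\Pi(u^{\otimes j}\otimes\xi)\|.$$
This function is $j$-Lipschitz on the unit vectors of $x^\perp$.

We call $x$ an **$\eta$-anchor** for $y$ if $s=0$ or $w_x(u)\le\eta$. The sign of $x$ does not matter. At an anchor, $V$ misses nearly all the features of degree at least $j$:
$$\gamma^2\ge\operatorname{dist}(P_{\ge j}\Phi(y),P_{\ge j}V)^2\ge(1-\eta^2)T_j(s). \tag{2}$$

The decoder first finds a list containing an anchor. When $n$ is proportional to $d$, it improves each member of the list by ridge regression. Finally it selects one member and rescales it. Each step uses a fresh block of rows of $A$.

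Throughout, $j\ge2$ and $0<\eta\le1/20$ are fixed, and $\ell=d^{1/j}\log d$. Constants in $O(\ell)$ may depend on $j$ and $\eta$. "With high probability" means with probability tending to one as $d\to\infty$, uniformly in $p$, $V$ and $y$. The standard Gaussian inequalities that we use can be found in [15].

### 2.1. Finding an Anchor

**Lemma 1.** *Fix $L\ge2$. For each unit $x_0$ and each $R>0$, there is a list of $e^{O_L(\ell)}$ unit vectors with the following property. If $\sigma(x_0,y)\le R$, then some $x$ in the list is an $\eta$-anchor for $y$ or satisfies $\sigma(x,y)\le R/L$.*

*Proof.* Define $\kappa$ by $\kappa^{2j}=\eta^4/(2d)$, and fix $x$. Suppose that unit vectors $u_1,\dots,u_M$ have $w_x(u_i)>\eta$ and pairwise inner products smaller than $\kappa$ in absolute value. Choose unit vectors $\psi_i=u_i^{\otimes j}\otimes\xi_i$ with $\|\Pi\psi_i\|>\eta$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt norm gives
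$$M\eta^2<\Big\langle\Pi,\sum_i\psi_i\psi_i^T\Big\rangle\le\sqrt d\,\sqrt{M+M^2\kappa^{2j}},$$
so $M<2d/\eta^4$. Take a maximal such family. Every $u$ with $w_x(u)>\eta$ then has $|\langle u,u_i\rangle|\ge\kappa$ for some $i$.

Let the children of $x$ be the vectors $x\cos\varphi+u_i\sin\varphi$, where $\varphi$ runs over a grid of spacing $\kappa R/(2L)$ in $[-\pi R/2,\pi R/2]$. There are $d^{O(1)}$ children.

Suppose that $x$ is not an anchor for $y$ and that $R/L<\sqrt s\le R$. For some $i$, the squared distance from $y$ to the plane of $x$ and $u_i$ is at most $(1-\kappa^2)s$. The projection of $y$ onto that plane makes an angle with the line of $x$ whose sine is at most $\sqrt s$. Hence some child $x'$ satisfies
$$\sigma(x',y)^2\le(1-\kappa^2)s+\frac{\kappa^2R^2}{4L^2}\le(1-\kappa^2/2)s.$$
The descendants of $x_0$ down to depth $\lceil4\kappa^{-2}\log L\rceil$ form the required list. ∎

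This lemma gains only a fixed factor in distance. To cross arbitrarily many scales, we use a version of the argument in [11].

**Lemma 2.** *Let $Z$ be a nonempty compact subset of the sphere, and let $K\ge1$. Suppose that for every unit $x$ and every $R>0$, the part of $Z$ in the open ball $B(x,R)$ is covered by $e^K$ open balls of radius $R/2$ with centers on the sphere. Let $G$ have $k\ge C_0K$ rows and independent $\mathcal N(0,1/k)$ entries. For each unit $y$, with probability at least $1-2e^{-k}$, every minimizer $z\in Z$ of $|G(z-y)|$ satisfies $|z-y|\le C_0\operatorname{dist}(y,Z)$. Here $C_0$ is an absolute constant.*

*Proof.* Fix $t>0$. Cover the shell $\{z\in Z:2^it\le|z-y|<2^{i+1}t\}$ by at most $e^{K(i+1)}$ balls $B(c,t)$ that meet it.

By Dudley's inequality, $(Z\cap B(c,t))-c$ has Gaussian width $O(t\sqrt K)$. Chevet's inequality then bounds $\mathbb E\sup_{z\in Z\cap B(c,t)}|G(z-c)|$ by $2t$. By Gaussian concentration, the supremum exceeds $(i+2)t$ with probability at most $e^{-ki^2/2}$.

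For $i\ge1$ we have $|c-y|\ge2^{i-1}t$. Also $\Pr(|Gh|\le\epsilon|h|)\le(2\epsilon)^k$ for every $h\ne0$. It follows that $|G(z-y)|>3t$ on the whole shell, except with probability
$$e^{K(i+1)}\Big[e^{-ki^2/2}+\big((i+5)2^{2-i}\big)^k\Big].$$
For large absolute constants $i_0$ and $C_0$, the sum over $i\ge i_0$ is at most $e^{-k}$.

If $y\notin Z$, take $t=\operatorname{dist}(y,Z)$. A nearest point $z$ has $|G(z-y)|\le3t$ except with probability $e^{-k}$, so no minimizer lies in these shells. If $y\in Z$, consider the event that $G(z-y)=0$ for some $z\in Z$ with $|z-y|\ge2^{i_0}t$. These events increase as $t\downarrow0$, and each has probability at most $e^{-k}$. ∎

**Lemma 3.** *From $O(\ell)$ Gaussian measurements, one can produce a list of $e^{O(\ell)}$ unit vectors that contains a $3\eta$-anchor for $y$ with high probability.*

*Proof.* Let $r(y)$ be the supremum of $\sigma(x,y)$ over the $\eta$-anchors $x$ for $y$. We first construct a set $Z$ to which Lemma 2 applies.

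For $i\ge0$, let $X_i$ be the closure of $\{y:r(y)\le2^{-i}\}$. Let $N_i$ be a maximal $8\cdot2^{-i}$-separated subset of
$$\{y\in X_i:\operatorname{dist}(y,X_{i+1})\ge8\cdot2^{-i}\}.$$
Put $Z=\bigcup_iN_i\cup\bigcap_iX_i$. This set is compact, because each $N_i$ is finite and the $X_i$ are closed and nested.

Every point of $X_i$ is within $8\cdot2^{-i}$ of $N_i$ or of $X_{i+1}$. Iterating and summing the distances gives
$$\operatorname{dist}(y,Z)\le32\,r(y).$$

A point of $N_i$ is at distance at least $8\cdot2^{-i}$ from every other point of $Z$. So if $B(x_0,R)$ contains two or more points of $Z$, all of them lie in the closure of $B(x_0,R)\cap\{r\le R/4\}$. Apply Lemma 1 with $L=4$. Each of these points is within $\sqrt2R/4<R/2$ of a list member or its negative. Hence Lemma 2 applies with $K=O(\ell)$.

One block of measurements now gives $z_0$ with $|z_0-y|\le32C_0r(y)$. A second block gives $R$ with $|z_0-y|\le R\le2|z_0-y|$. If $R=0$, then $z_0=y$ is an anchor and we are done.

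Otherwise $r(y)>0$. Apply Lemma 1 to $z_0$ and $R$ with a large constant $L$, and close the list under negation. The list then contains an $\eta$-anchor for $y$, or a point $z$ with
$$|z-y|\le\zeta r(y),\qquad\zeta=\eta/(12j).$$
To cover the second case, add for each member $z$ a $2\eta$-anchor $x(z)$ for $z$, chosen so that $\sigma(x(z),z)$ is at least half the supremum over such anchors.

We check that this works. Seen from a center $x$, the directions $u$ of $y$ and $z$ differ by at most $2|y-z|/\max(\sigma(x,y),\sigma(x,z))$. Take an $\eta$-anchor $x^*$ for $y$ with $\sigma(x^*,y)\ge r(y)/2$. Since $4j\zeta\le\eta$, it is a $2\eta$-anchor for $z$, and $\sigma(x^*,z)\ge r(y)/3$. Therefore $\sigma(x(z),z)\ge r(y)/6$. Since $12j\zeta=\eta$, the vector $x(z)$ is a $3\eta$-anchor for $y$. ∎

When $R>0$, one can round $z_0$ and $R$ to fixed countable sets, changing only the constants. This makes the choice of list measurable.

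### 2.2. From a List to an Estimate

**Lemma 4.** *Given a list of $N$ unit vectors, let $s_0$ be the least value of $\sigma(x,y)^2$ on it. From $O(\eta^{-2}\log(Nd))$ fresh measurements, one can find $\hat y$ in the unit ball such that, with high probability,*
$$\|\Phi(y)-\Phi(\hat y)\|^2\le(1+O(\eta))\,T_1(s_0).$$

*Proof.* Close the list under negation. For each member $x$, put $b=1-a=|x-y|^2/2$. By chi-square concentration and a union bound, the measurements give estimates with $|\hat b-b|\le\eta b$ for all members. Set $\hat a=1-\hat b$. Whenever $b\le1+3\eta$, both $|a|$ and $|\hat a|$ are at most $1-b/2$, and so
$$|a^m-\hat a^m|\le3\eta\,mb\,e^{-mb/2}. \tag{3}$$

Choose the member $x$ with the least $\hat b$, and return $\hat y=\hat ax$. Its value of $b$ is at most $1+3\eta$ times the minimum, and the minimum is at most $1$. Hence $s=b(2-b)$ satisfies $b/2\le s\le(1+3\eta)s_0$. Since $\Phi(\hat y)$ lies in the range of $P_0$, estimates (1) and (3) give
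$$\|\Phi(y)-\Phi(\hat y)\|^2=T_1(s)+\sum_mf_m(a^m-\hat a^m)^2\le(1+O(\eta^2))T_1(s).$$
Concavity gives $T_1(s)\le(1+3\eta)T_1(s_0)$. ∎

## 3. RESULTS FOR STANDARD KERNELS

For $\rho>0$ and $0<\theta<1$, define $\lambda$, $q>0$ and $\tau$ by
$$\lambda=\frac{1-\theta}\theta,\qquad\frac1q=\lambda+\frac\rho{1+q},\qquad\tau(\theta)=(1-\theta)(1+q). \tag{4}$$
We will see that $\tau$ is the relative squared error of ridge regression from $\rho d$ measurements, when a fraction $\theta$ of the signal energy lies in a known $d$-dimensional space.

We have $1-\theta\le\tau\le1$, and we set $\tau(0)=1$. Rewriting (4) as $1/q=\rho-1+\lambda(1+q)$ gives two further facts. If $\rho>1$, then $\tau/(1-\theta)\le\rho/(\rho-1)$, with a gap of $O(1-\theta)$ as $\theta\to1$. If $\rho\le1$, then $\tau/(1-\theta)\to\infty$ as $\theta\to1$.

The limiting constants are
$$\Lambda_f(\rho)=\sup_{\substack{0<s\le1\\0<\theta<1}}\frac{T_1(s\,\tau(\theta))}{T_2(s)+(1-\theta)\Delta(s)},\qquad\Lambda_{f,j}=\sup_{0<s\le1}\frac{T_1(s)}{T_j(s)}. \tag{5}$$
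Either may be infinite. Their behavior is decided by the number
$$\alpha_f=\sup_{0<s\le1}\frac{\Delta(s)}{T_1(s)}=\sup_{0<s\le1}\frac{sf'(1-s)}{1-f(1-s)}\le1.$$

**Proposition.**

*(a) If $\alpha_f=1$, then $\Lambda_f(\rho)=\rho/(\rho-1)$ for $\rho>1$, $\Lambda_f(\rho)=\infty$ for $\rho\le1$, and $\Lambda_{f,j}=\infty$ for all $j\ge2$.*

*(b) If $\alpha_f<1$, then all the constants in (5) are finite, and $\Lambda_f(\rho)\le1+\alpha_f/(\rho-1)$ for $\rho>1$.*

*(c) For the Laplace kernel $f(t)=e^{-c\sqrt{1-t}}$ with any $c>0$,*
$$\Lambda_f(\rho)=\sup_{0<\theta<1}\frac{\sqrt{\tau(\theta)}}{1-\theta/2},\qquad\Lambda_{f,j}=4^{j-1}\Big/\binom{2j-2}{j-1}.$$

*Proof.* Concavity gives $\tau T_1(s)\le T_1(s\tau)\le T_2(s)+\tau\Delta(s)$. For $\rho>1$, the right inequality bounds the first ratio in (5) by
$$1+\frac1{\rho-1}\cdot\frac{(1-\theta)\Delta}{T_2+(1-\theta)\Delta}\le1+\frac{\alpha_f}{\rho-1}.$$
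If $\alpha_f=1$, then $\inf_sT_2/T_1=0$, and the left inequality gives $\Lambda_f(\rho)\ge\sup_\theta\tau/(1-\theta)$. Together with $T_j\le T_2$, this proves (a).

If $\alpha_f<1$, then $T_2\ge(1-\alpha_f)T_1$, so $\Lambda_f(\rho)$ is finite. Integrate $sT_1'/T_1\le\alpha_f$, and split the sum in (1) at $ms=j$. For $0<\epsilon<1$ this gives
$$\epsilon^{\alpha_f}T_1(s)\le T_1(\epsilon s)\le O_j\big(\epsilon T_1(s)+T_j(s)\big).$$
A small fixed $\epsilon$ shows that $T_1/T_j$ is bounded, which proves (b).

For (c), put $\omega=c\sqrt s$. Then $T_1=1-e^{-\omega}$ and $2\Delta=\omega e^{-\omega}\le T_1$. Concavity in $\sqrt\tau$ gives
$$T_1(s\tau)\le(T_1-2\Delta)+2\Delta\sqrt\tau,$$
while the denominator in (5) equals $(T_1-2\Delta)+2\Delta(1-\theta/2)$. The ratio is therefore at most $\max\{1,\sqrt\tau/(1-\theta/2)\}$. As $s\to0$ it tends to $\sqrt\tau/(1-\theta/2)$, whose supremum is at least $1$. This proves the first formula.

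Next, $T_j(s)$ is the tail of the distribution with generating function $f(1-s+sz)=e^{-\omega\sqrt{1-z}}$. This is the sum of a Poisson$(\omega)$ number of independent positive integers $Y$, each with generating function $1-\sqrt{1-z}$. Hence $T_j/T_1\ge\Pr(Y\ge j)=\binom{2j-2}{j-1}4^{1-j}$, with equality in the limit $s\to0$. ∎

Case (a) holds whenever $f'(1)<\infty$, which includes the polynomial kernels of [1] and the Gaussian kernel. If $T_1(s)\sim cs^\alpha$ as $s\to0$ with $0<\alpha<1$, then concavity gives $\Delta/T_1\to\alpha$, and case (b) holds. This includes ReLU neural tangent kernels, for which $\alpha=1/2$ [16].

By the theorem below, the limits of $C_f(n,d)$ are as follows.

| Kernel | $n=2d$ | $n=d^{0.6}$ | $n=d^{0.4}$ | $n=d^{0.3}$ |
|---|---|---|---|---|
| Polynomial or Gaussian | $2$ | $\infty$ | $\infty$ | $\infty$ |
| Laplace | $\approx1.12$ | $2$ | $8/3$ | $16/5$ |

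The entry $1.12$ is a numerical evaluation of (c), where $\tau=\frac12-\theta+\sqrt{\frac14+\theta-\theta^2}$ and the maximum is near $\theta=0.47$.

## 4. ERROR ANALYSIS AND MATCHING LOWER BOUNDS

**Theorem.** *Fix $f$ as in Section 2, and let $d\to\infty$.*

*(i) If $n/d\to\rho\in(0,\infty)$, then $C_f(n,d)\to\Lambda_f(\rho)$.*

*(ii) If $j\ge2$ is fixed, $n/(d^{1/j}\log d)\to\infty$ and $n/d^{1/(j-1)}\to0$, then $C_f(n,d)\to\Lambda_{f,j}$.*

The proof gives the same limits if the probability $0.9$ is replaced by any fixed number in $(0,1)$. The lower bound in (ii) holds for every measurement matrix, even one designed for $V$.

We use the Marchenko–Pastur law [17] in the following form. Let $G$ be standard Gaussian with $(\rho+o(1))d$ rows and $d+O(1)$ columns. The spectral distribution of $W=G^TG/d$ converges in probability to a law $\nu$ for which $\int(t+\lambda)^{-1}d\nu$ is the number $q$ in (4). If $\rho>1$, the spectrum also stays away from zero with high probability.

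### 4.1. Upper Bounds

We may assume that the claimed limit is finite.

*Proof for (ii).* Lemma 3 gives a list containing a $3\eta$-anchor, at some squared distance $s$. By Lemma 4 and (2),
$$\|\Phi(y)-\Phi(\hat y)\|^2\le(1+O(\eta))T_1(s)\le(1+O(\eta))\Lambda_{f,j}\gamma^2$$
with high probability. This uses $O(\ell)=o(n)$ measurements, and $\eta$ is arbitrary. ∎

*Proof for (i).* We may assume $p>d$. Otherwise the decoder pads the signal with zeros, draws the missing columns of $A$ itself, and projects its answer back.

Apply Lemma 3 with $j=2$, close the list under negation, and estimate $\hat a$ for every member as in Lemma 4. This takes $o(d)$ measurements. The decoder carries out the steps below for all members. We analyze them at a $3\eta$-anchor $x$ with $a\ge0$. If $s=0$, then $y$ is in the list, and the final use of Lemma 4 returns it exactly. So let $s>0$.

We first sharpen (2). The range of $P_1$ is isometric to $x^\perp\otimes\ell_2$, and
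$$P_1\Phi(y)=\sqrt s\,u\otimes\phi(a).$$
Here $\phi(a)$ has the entry $\sqrt{f_m}\,a^{m-1}$ repeated $m$ times for each $m\ge1$, so $s\|\phi(a)\|^2=\Delta(s)$. Since $s/2\le b\le s$, estimates (3) and (1) give
$$s\|\phi(a)-\phi(\hat a)\|^2\le9\eta^2\sum_{m\ge2}f_m(ms)^3e^{-ms/4}=O(\eta^2)T_2(s).$$

Contract the elements of $P_1V$ with $\phi(\hat a)$, and enlarge the resulting space to a $d$-dimensional space $E\subset x^\perp$. Let $\theta$ be the squared length of the projection of $u$ onto $E$. Contraction with a unit vector does not increase norms, so
$$\operatorname{dist}(u\otimes\phi(\hat a),P_1V)\ge\|\phi(\hat a)\|\sqrt{1-\theta}.$$
It follows that $\operatorname{dist}(P_1\Phi(y),P_1V)\ge\sqrt{(1-\theta)\Delta}-O(\eta)\sqrt{T_2}$. The ranges of $P_1$ and $P_{\ge2}$ are orthogonal, so combining this with (2) gives
$$\gamma^2\ge(1-O(\eta))\big(T_2(s)+(1-\theta)\Delta(s)\big). \tag{6}$$

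Next we estimate $h=y-\hat ax$. Write $h=\beta+h^\perp$, where $\beta$ is the projection onto $E\oplus\mathbb Rx$. Then $|\beta|^2\le s(\theta+\eta^2)$ and $|h^\perp|^2=s(1-\theta)$. Take a fresh block $A'$ of $n-o(d)$ rows, and let $G$ be its restriction to $E\oplus\mathbb Rx$. The ridge estimate $\hat\beta=(W+\lambda)^{-1}G^TA'h/d$ satisfies
$$\hat\beta-\beta=-\lambda(W+\lambda)^{-1}\beta+(W+\lambda)^{-1}G^TA'h^\perp/d.$$
The vector $A'h^\perp$ is Gaussian and independent of $G$, and the law of $W$ is rotation invariant. For each fixed $\lambda>0$, we therefore have
$$|\hat\beta-\beta|^2=(1+o(1))\big(|\beta|^2J_1+|h^\perp|^2J_2\big)$$
in probability, uniformly in $h$, where
$$J_1=\int\frac{\lambda^2\,d\nu}{(t+\lambda)^2}\le1,\qquad J_2=\int\frac{t\,d\nu}{(t+\lambda)^2}.$$
When $\rho>1$ this also holds for $\lambda=0$, with $J_1=0$ and $J_2=1/(\rho-1)$. Consequently $\tilde y=\hat ax+\hat\beta$ satisfies
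$$|y-\tilde y|^2\le(1+o(1))\,s\,\big(F(\theta,\lambda)+\eta^2J_1\big),\qquad F=(1-\theta)(1+J_2)+\theta J_1.$$

At $\lambda=(1-\theta)/\theta$ we have $F=\tau(\theta)$. By compactness, a fixed finite set of values $\lambda>0$ achieves $F\le(1+\eta)\tau(\theta)$ for every $\theta\in[0,1-\eta]$. On this interval $\tau\ge\eta$, so one of these values gives
$$|y-\tilde y|^2\le(1+O(\eta))\,s\,\tau(\theta). \tag{7}$$

It remains to treat $\theta>1-\eta$. If $\rho>1$, then $\lambda=0$ gives (7), with zero error when $\theta=1$. If $\rho\le1$, replace $\theta$ by $1-\eta$. Then (7) holds because $F$ decreases in $\theta$. Inequality (6) also survives, because finiteness of $\Lambda_f(\rho)$ forces $\alpha_f<1$, and hence $\Delta=O(T_2)$.

Add to the list all the nonzero vectors $\tilde y$, normalized, for all members $x$ and all the chosen values of $\lambda$. The list still has $e^{O(\sqrt d\log d)}$ members, so Lemma 4 needs only $o(d)$ further measurements. By (7), concavity and (6), its squared error is at most
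$$(1+O(\eta))T_1(s\tau(\theta))\le(1+O(\eta))\Lambda_f(\rho)\gamma^2$$
with high probability. Since $\eta$ is arbitrary, the upper bound follows. ∎

### 4.2. Lower Bounds

A guarantee that holds for each signal also holds for a random signal independent of $A$. We bound the error for random signals as follows.

**Lemma 5.** *Fix $t\in(0,1]$. Let $\mathcal O$ be an observation that determines the decoder's output, and let $y,y'$ be conditionally independent copies of the signal given $\mathcal O$. If $\langle y,y'\rangle\to1-t$ in probability, then for each $\epsilon>0$,*
$$\Pr\big(\|\Phi(y)-\Psi\|^2\le T_1(t)-\epsilon\big)\to0.$$

*Proof.* Fix $N$ with $T_1(t)/N<\epsilon$, and draw $N$ conditionally independent copies $y_i$. If the event has probability at least $\pi_0>0$ along a subsequence, then by Jensen's inequality it holds for all the copies with probability at least $\pi_0^N$. On the other hand,
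$$\frac1N\sum_i\|\Phi(y_i)-\Psi\|^2\ge\frac1{2N^2}\sum_{i,k}\|\Phi(y_i)-\Phi(y_k)\|^2\to\Big(1-\frac1N\Big)T_1(t)$$
in probability. This is a contradiction. ∎

Both examples have the form $y=\sqrt{1-s}\,x+\sqrt s\,u$, with $x$ and $s\in(0,1]$ fixed and $u\perp x$ random. We include the decoder's own randomness in $\mathcal O$.

*Proof for (ii).* Let $k=\lfloor(d/j)^{1/(j-1)}\rfloor$, so that $n=o(k)$. Take $x^\perp=\mathbb R^k$, and let $u$ be uniform on its sphere. Let $V$ be spanned by the vectors $P_i\Phi(y)$, for all $i<j$ and all $u$. Since $P_i\Phi(y)$ is linear in $u^{\otimes i}$, we have $\dim V\le jk^{j-1}\le d$. Moreover $\gamma^2\le T_j(s)$.

The measurements reveal only the projection of $u$ onto a space of dimension at most $n$. Its expected squared length is at most $n/k\to0$, and the rest of $u$ has a uniform direction in the complement. Thus $\langle y,y'\rangle\to1-s$. Lemma 5 gives $\liminf C_f(n,d)\ge T_1(s)/T_j(s)$, and we take the supremum over $s$. ∎

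*Proof for (i).* Fix $0<\theta<1$, and take $x^\perp=\mathbb R^{d-1}\oplus\mathbb R^{k}$ with $k=d^2$. Let $u=g/|g|$, where $g$ is centered Gaussian with covariance
$$\Sigma=\frac\theta{d-1}I\oplus\frac{1-\theta}kI.$$
Let $V$ be spanned by $\Phi(\sqrt{1-s}\,x)$ and $\mathbb R^{d-1}\otimes\phi(\sqrt{1-s})$. Then $\dim V\le d$, and
$$\gamma^2\to T_2(s)+(1-\theta)\Delta(s)$$
in probability. We reveal $A$, $Ag$ and $|g|$, which together determine $Ay$.

First condition only on $A$ and $Ag$. Let $A_1,A_2$ be the two blocks of $A$ on $x^\perp$, and put $\bar g=\mathbb E[g\mid A,Ag]$. Given $A$, the vectors $\bar g$ and $g-\bar g$ are independent Gaussians with covariances at most $\Sigma$, and $\|\Sigma\|=O(1/d)$. Also $A_2A_2^T/k\to I$ in operator norm. With $W=A_1^TA_1/d$ and $\lambda$ as in (4),
$$\mathbb E\big[|\bar g|^2\mid A\big]=\operatorname{tr}\big[(A\Sigma A^T)^{-1}A\Sigma^2A^T\big]=\frac\theta d\operatorname{tr}\big[W(W+\lambda)^{-1}\big]+o(1).$$
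The right side tends to $\theta(1-\lambda q)=1-\tau$. The conditional variance of $|\bar g|^2$ is $O(1/d)$, so $|\bar g|^2\to1-\tau$ in probability.

We now show that revealing $|g|$ changes little. Write $g=g^\circ+g^\bullet$, where $g^\bullet$ is the projection onto $\ker A_2\subset\mathbb R^k$. Given $A$, this vector is isotropic Gaussian in dimension $k-n$ and independent of $g^\circ$, and $Ag=Ag^\circ$.

Let $\mathsf P$ be the joint law of $A$, $Ag$ and two copies $g_1^\circ,g_2^\circ$ that are conditionally independent given $(A,Ag)$. Let $\mathsf Q$ be the same law with the copies conditionally independent given $(A,Ag,|g|)$. For fixed $\epsilon>0$, Gaussian concentration gives
$$\mathsf P(\mathcal E)\le e^{-\Omega(d)},\qquad\mathcal E=\big\{\big|\langle g_1^\circ,g_2^\circ\rangle-|\bar g|^2\big|>\epsilon\big\}.$$

Write $\mathsf h$ for differential entropy. Since $|g|^2=|g^\circ|^2+|g^\bullet|^2$, convexity of relative entropy gives
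$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le2I\big(g^\circ;|g|^2\mid A,Ag\big)\le2\,\mathsf h(|g|^2)-2\,\mathsf h(|g^\bullet|^2)\le2+2\log\frac k{1-\theta}.$$
The last step uses that $|g|^2$ is nonnegative with mean one, and that the density of $|g^\bullet|^2$ is at most $k/(1-\theta)$. By data processing,
$$\mathsf Q(\mathcal E)\le\frac{\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)+\log2}{\log(1/\mathsf P(\mathcal E))}=O\Big(\frac{\log d}d\Big).$$

The two copies of $g^\bullet$ still have independent uniform directions, so their inner product tends to zero. Also $|g|\to1$. Hence $\langle u,u'\rangle\to1-\tau$ and $\langle y,y'\rangle\to1-s\tau$. Lemma 5 now gives
$$\liminf C_f(n,d)\ge\frac{T_1(s\tau(\theta))}{T_2(s)+(1-\theta)\Delta(s)}.$$
Taking the supremum over $s$ and $\theta$ proves the theorem. ∎

## 5. CONCLUSION

For unit-norm signals and dot-product kernels with nonnegative coefficients, we have determined how far the error bound of [1] can be improved asymptotically using Gaussian measurements of the signal. The kernels fall into two classes. If $\alpha_f=1$, a bounded constant requires more than $d$ measurements, and its best value is asymptotically $n/(n-d)$. If $\alpha_f<1$, every positive power of $d$ suffices, and (5) gives the exact constants in the ranges covered by the theorem.

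We have not determined the constant in the transition windows near $n=d^{1/j}$ for $j\ge2$. We also do not know whether an efficient decoder attains (5).
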